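\documentclass{article}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Stab}{Stab}
\newcommand{\BTD}{\ensuremath{\mathit{BTD}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bit}{\mathrm{bit}}

\title{Finite Biased Teaching\\ with One Example per State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when regular languages can be taught with a finite expected
number of examples to a learner that prefers machines with fewer states. We
prove that the average \emph{biased teaching dimension} of the binary
languages with $k$ states is $k+(\log k)^{O(1)}$, while each of them needs at
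least $k$ examples. Hern\'andez-Orallo and Telle gave the bound $2^{2k-1}$,
and classical test suites give $O(k^2)$ in general and roughly $k\log k$ for
typical machines. It follows that the expected teaching dimension is finite
exactly when the expected number of states is finite, and that the two are
asymptotically equal. In particular, the sampling distribution can have
infinite entropy. We obtain this last conclusion for a Turing-complete
language as well.
\end{abstract}

\section{Introduction}

A teacher who knows the preferences of a learner can convey a complex concept
with a few well-chosen examples. The teaching dimension \cite{SM,GK} counts
the examples that are needed, and its variants based on complexity
\cite{Balbach} or preference \cite{Gao} take the learner's bias into account.
For a rich infinite class this number is usually unbounded, so one asks
instead whether it is finite on average.

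Hern\'andez-Orallo and Telle \cite{HT,HT20} formalised this question with a
\emph{learning} bias, which ranks the concepts, and a \emph{sampling} bias,
which says how often each concept has to be taught. They obtained two main
results in \cite{HT}. For Turing machines, the expected biased teaching
dimension (\BTD) is finite if programs are written in the Elias gamma code.
For finite-state machines (FSMs), it is finite if the total probability $V_k$
of the languages with $k$ states decays like $x^{-k}$ with $x>4$. Their
motivating question was whether teaching remains feasible for reasonable
biases of infinite Shannon entropy. The distributions in both results have
finite entropy.

For FSMs, the factor $4^k$ can be reduced with classical tools. The test
suites of Vasilevskii \cite{Vas} and Chow \cite{Chow}, like the related samples
of Gold \cite{Gold} and Angluin \cite{Angluin}, follow each transition by a set
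of strings that separates all states. This takes $O(k^2)$ examples. In a
typical machine, strings of length about $\log\log k$ already separate the
states \cite{TB}, which brings the count down to roughly $k\log k$. This is
also the order of the number of bits that describe the machine, and we know of
no earlier bound of smaller order.

In this paper we show that, on average, the transitions can be taught almost
for free. The only substantial cost is one example for the label of each
state. More precisely, our contributions are these:

\begin{itemize}
\item We prove that the average \BTD{} of the languages with $k$ states lies
between $k$ and $k+(\log k)^{O(1)}$. The same bounds hold for all but a
superpolynomially small fraction of these languages (Theorem~\ref{thm:main}).
\item We replace the sufficient condition of \cite{HT} by a necessary and
sufficient one: the expected \BTD{} is finite if and only if
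$\sum_k kV_k<\infty$ (Corollary~\ref{cor:criterion}).
\item We deduce that regular languages can be taught under a bias of infinite
entropy. No bound of order $k\log k$ could give this
(Corollary~\ref{cor:entropy}).
\item By a separate and much easier argument, we extend the finiteness result
for Turing machines to a distribution of infinite entropy
(Proposition~\ref{prop:tm}).
\end{itemize}

\section{Teaching by complexity: learning and sampling bias}

We use the setting of \cite{HT}. A concept is a binary function on an instance
space, and an example is an instance together with a label. We write
$c\vDash S$ if the concept $c$ is consistent with the example set $S$. For a
distribution $w$ on a class $C$, the learning bias, put
\[
\BTD_w(c)\triangleq\min\Big\{|S| : \{c\}=\argmax_{c'\vDash S}w(c')\Big\}.
\]
The sampling bias is a second distribution $v$ on $C$. As in
\cite[Eqs.~3 and 4]{HT}, both biases are strictly decreasing functions of a
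complexity measure $K:C\to\mathbb N$. A teaching set for $c$ must therefore
exclude exactly the concepts $c'\ne c$ with $K(c')\le K(c)$.

The batch $C_k$ consists of the $N_k$ concepts of complexity $k$. Let $V_k$ be
its total sampling probability and $D_k$ the average of $\BTD_w$ over it. Since
$v$ is constant on each batch,
\begin{equation}\label{eq:batches}
\E_v[\BTD_w(C)]\triangleq\sum_{c\in C}v(c)\,\BTD_w(c)=\sum_k V_kD_k .
\end{equation}
Logarithms are to base 2.

\section{Expected BTD for universal languages (TMs): infinite entropy}

Here the instances are the natural numbers. For a prefix-free machine $M$, let
$K_M(c)$ be the length of a shortest program for $c$, and let both biases be
proportional to $2^{-K_M(c)}$. The Elias gamma code \cite{Elias} has fewer than
$2^{(k+1)/2}$ codewords of length at most $k$. This scarcity is what makes the
expectation finite in \cite[Proposition~1]{HT}, and it also makes the entropy
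finite. The two effects can be separated.

Like \cite{HT}, we use a theorem of Kushilevitz et al.\ \cite{KLRS}: in a class
of $N$ concepts, the numbers of examples needed to distinguish each concept
from all the others add up to $O(N^{3/2})$.

\begin{proposition}\label{prop:tm}
Let $M$ be a universal machine with Elias gamma coding. There is a prefix-free
machine $M'$ with $K_{M'}\le K_M+1$ whose bias has infinite entropy and finite
expected \BTD.
\end{proposition}

\begin{proof}
For $j\ge1$, let $\bit_j(x)$ be the $j$th least significant bit of $x$. Let
$\delta_j$ be the Elias delta codeword of $j$, of length
$\log j+2\log\log(2j)+O(1)$. The machine $M'$ runs the program $0p$ as $M$ runs
$p$, and computes $\bit_j$ on the program $1\delta_j$. The series
$\sum_j|\delta_j|2^{-|\delta_j|}$ diverges, and $i2^{-i}$ is non-increasing on
the positive integers, so the entropy is infinite.

For any concept $c$, three examples exclude all of $\bit_1,\dots,\bit_I$ other
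than $c$. If $c(0)=1$ or $c(2^I-1)=0$, one example is enough. Otherwise
$c(2^{i-1}-1)=0$ and $c(2^i-1)=1$ for some $i$. These two examples leave only
$\bit_i$, and a third excludes it if it differs from $c$.

It remains to exclude the set $O_k=\{c:K_M(c)\le k\}$ when teaching batch $k$.
Let $P_k$ consist of those $\bit_j$ that are Boolean combinations of members of
$O_k$. Any $i$ of the concepts $\bit_j$ take all $2^i$ patterns of values, so
$|P_k|\le|O_k|=O(2^{k/2})$. By \cite{KLRS}, the members of $O_k\cup P_k$ need
$O(2^{3k/4})$ examples in total. If $\bit_j\notin P_k$, it separates two
instances that no member of $O_k$ separates, and these two examples exclude
$O_k$. Hence the \BTD s in batch $k$ add up to at most $5N_k+O(2^{3k/4})$.
Multiply by $2^{-k}$ and sum over $k$, using Kraft's inequality.
\end{proof}

The machine $M'$ was designed for this purpose. For regular languages we can
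do much more, with the standard complexity measure.

\section{Expected BTD for regular languages (FSMs): an exact criterion}

From now on $C$ is the class of regular languages over $\Sigma=\{a,b\}$, and
$K(c)$ is the number of states of the minimal complete deterministic FSM for
$c$. We write $qx$ for the state reached from $q$ by the string $x$, and
$Px=\{qx:q\in P\}$. The initial state is $q_0$, and $F(q)\in\{0,1\}$ is the
label of $q$. A string $z$ \emph{separates} $p$ and $q$ if $F(pz)\ne F(qz)$.

We first record two elementary bounds. The upper one is the classical test
suite \cite{Vas,Chow}.

\begin{lemma}\label{lem:basic}
Every $c\in C_k$ satisfies $k\le\BTD_w(c)\le3k^2$.
\end{lemma}

\begin{proof}
If no example ends in the state $q$, flipping its label gives a different
consistent language with at most $k$ states. This proves the lower bound.

For the upper bound, choose strings $u_q$ with $q_0u_q=q$ and
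$u_{q_0}=\varepsilon$. By splitting classes of states one at a time, find a set
$W\ni\varepsilon$ of at most $k$ strings that separates all pairs of states.
Give the examples $u_q\sigma z$ for $\sigma\in\{\varepsilon,a,b\}$ and $z\in W$.
In a consistent FSM with at most $k$ states, the strings $u_q$ reach distinct
states, and hence all states. The answers on $W$ then determine every label and
every transition.
\end{proof}

Our main theorem says that the lower bound is almost attained.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ such that, as $k\to\infty$, all but a
fraction $k^{-\omega(1)}$ of the languages $c\in C_k$ satisfy
\[
k\le\BTD_w(c)\le k+(\log k)^\kappa .
\]
Moreover, $k\le D_k\le k+O((\log k)^\kappa)$.
\end{theorem}

The proof occupies the next two sections. We first draw the consequences for
the sampling bias.

\begin{corollary}\label{cor:criterion}
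Let $\mu=\sum_kkV_k$ be the expected number of states. The expected \BTD{} is
finite if and only if $\mu$ is finite. In that case, with an absolute implied
constant,
\[
\mu\le\E_v[\BTD_w(C)]\le\mu+O\big((\log 2\mu)^\kappa\big).
\]
\end{corollary}

\begin{proof}
We have $0\le D_k-k=O((\kappa+\ln k)^\kappa)$ for all $k\ge1$. The function
$(\kappa+\ln x)^\kappa$ is concave for $x\ge1$. Apply Eq.~\ref{eq:batches} and
Jensen's inequality.
\end{proof}

\begin{corollary}\label{cor:entropy}
The choice $V_k\propto1/(k\log(k+1))^2$ gives an admissible bias $v=w$ with
infinite entropy and finite expected \BTD.
\end{corollary}

\begin{proof}
Take a minimal FSM with $k$ states and add a new initial state whose
$a$-transition leads to the old one. There are $2k$ choices for its label and
$b$-transition. At most $k$ of them make it equivalent to an old state, and the
old language can be recovered from the new one. Thus $N_{k+1}\ge kN_k$. It
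follows that $V_k/N_k$ is strictly decreasing and that
$\log N_k=\Omega(k\log k)$. The entropy is at least
$\sum_kV_k\log N_k=\infty$, whereas $\mu<\infty$.
\end{proof}

Since $N_k\le2^kk^{2k}$, the condition $\sum_kV_k\,k\log k<\infty$ forces
finite entropy. So Corollary~\ref{cor:entropy} depends on getting below
$k\log k$.

\section{Random FSMs: structural properties}\label{sec:random}

Consider an FSM on $n$ states whose $2n$ transitions and $n$ labels are
independent and uniform. We will pass to minimal FSMs at the end. Throughout,
$n$ is large and
\[
L=\lceil\log n\rceil,\qquad r=L+10,\qquad d=\lceil6\log L\rceil+1 .
\]
A number, or a set, is \emph{small} if it is, or has size, at most $L^{O(1)}$.
All the implied constants we use are absolute. An event holds \emph{with
overwhelming probability} (w.o.p.) if it fails with probability
$n^{-\omega(1)}$.

Let $\Gamma_h(p)=\{px:|x|\le h\}$. A set $P$ of states is \emph{$h$-free} if the
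map $(p,x)\mapsto px$ is injective on the pairs with $p\in P$ and $|x|\le h$. A
state $p$ is $h$-free if $\{p\}$ is.

We will often explore from $i$ distinct starting states, revealing transitions
one at a time. A \emph{collision} is a newly revealed transition whose target
is a starting state or has already been reached. Regard the explored part as an
undirected multigraph. If it is connected, there are at least $i-1$ collisions.
If it also contains a cycle, there are at least $i$. When at most $V$ states
and $V$ transitions are explored, the probability of $j$ or more collisions is
at most $(V^2/n)^j$.

\begin{lemma}\label{lem:fibres}
Let $\lambda\ge L^2$ be a small integer. W.o.p., no string of length at most
$\lambda$ takes more than $\lambda^5$ states to the same state.
\end{lemma}

\begin{proof}
Count the pairs formed by such a string and an ordered $\lambda$-tuple of
distinct states that it takes to one state. The $\lambda$ paths must have at
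least $\lambda-1$ collisions, and we can take $V=2\lambda^2$. So the expected
count is at most
\[
2^{\lambda+1}n^\lambda(4\lambda^4/n)^{\lambda-1}\le2n(8\lambda^4)^\lambda .
\]
If the lemma fails, the count is at least $(\lambda^5/2)^\lambda$. By Markov's
inequality this has probability at most $2n(16/\lambda)^\lambda$.
\end{proof}

Taking $\lambda=L^2$, we get the following w.o.p.
\begin{equation}\label{eq:back}
\begin{gathered}
\text{If $Y$ is small and $h=O(\log L)$,}\\
\text{then $\{p:\Gamma_h(p)\cap Y\ne\emptyset\}$ is small.}
\end{gathered}
\end{equation}

Next we show that, with few exceptions, neighbourhoods are trees that overlap
in a simple way.

\begin{lemma}\label{lem:local}
Let $h=O(\log L)$. W.o.p.\ there is a small set $Z_h$, depending only on the
transitions, such that all states outside $Z_h$ are $h$-free. Furthermore, for
distinct $p,q\notin Z_h$ and $1\le i\le h$:
\begin{enumerate}
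\item[(i)] at most half of the strings $x\in\Sigma^i$ have $px=qx$;
\item[(ii)] at most one $x\in\Sigma^i$ has both $px\ne qx$ and
$\Gamma_{h-i}(px)\cap\Gamma_{h-i}(qx)\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{graph} of a set $P$ of one or two states is the union of the paths of
length $h$ starting in $P$. It has at most $V=2^{h+2}$ states and at most $V$
transitions. Call $P$ a \emph{knot} if its graph is connected and contains an
undirected cycle.

The probability that given sets $P_1,\dots,P_m$ are knots with vertex-disjoint
graphs is at most $\prod_j(V^2/n)^{|P_j|}$. To see this, explore them in turn,
stopping if an earlier graph is touched. Therefore the expected number of such
families is at most $(V^2+V^4)^m/m!$. For $m=6(V^2+V^4)+L^2$ this is at most
$2^{-L^2}$. So w.o.p.\ the graphs of a maximal such family cover a small set
$Y$. Let $Z_h=\{p:\Gamma_h(p)\cap Y\ne\emptyset\}$. This set meets every knot,
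and it is small by (\ref{eq:back}).

The graph of a state outside $Z_h$ is a tree, so the state is $h$-free. Let
$p\ne q$ be outside $Z_h$. If their trees are disjoint, (i) and (ii) are
trivial. Otherwise their union is a tree, so their intersection is a subtree,
with a root $pu=qu'$. By uniqueness of paths, every equality $py=qy'$ with
$|y|,|y'|\le h$ has the form $y=u\gamma$, $y'=u'\gamma$.

If $px=qx$, then $u=u'$. This string is non-empty because $p\ne q$, so it fixes
the first letter of $x$. This proves (i).

For (ii), assume $|u|\le|u'|$. A string $x$ as in (ii) satisfies
$x\alpha=u\gamma$ and $x\alpha'=u'\gamma$ for some $\alpha,\alpha',\gamma$. If
$|u'|\ge i$, then $x$ is the prefix of $u'$ of length $i$. Otherwise $u$ and
$u'$ are both prefixes of $x$, and they differ because $px\ne qx$. Write
$u'=u\tau$, with $\tau$ non-empty, and $x=u\gamma_1=u\tau\gamma_2$. Both
$\gamma_1$ and $\gamma_2$ are prefixes of $\gamma$, so $\gamma_2$ is a prefix
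of $\tau\gamma_2$. Hence $x$ is a prefix of $u\tau\tau\tau\cdots$. In either
case $x$ is determined by $u$, $u'$ and $i$.
\end{proof}

Let $s$ be $L^2$ plus the deterministic bound on $|Z_{2d}|$ given by this
lemma, and put $\ell=\lceil\log(100s)\rceil$. The \emph{signature} of a state
$q$ is the vector $(F(qx))_{x\in\Sigma^\ell}$. Call $q$ \emph{isolated} if its
signature is at Hamming distance more than $2s$ from that of every other state.
Recognising states by random labels goes back to \cite{TB,Freund}. We need a
version that tolerates $s$ errors.

\begin{lemma}\label{lem:labels}
W.o.p.\ the set of non-isolated states is small.
\end{lemma}

\begin{proof}
Fix the transitions and distinct $p,q\notin Z_\ell$. The pairs $\{px,qx\}$ with
$x\in\Sigma^\ell$ and $px\ne qx$ form a multigraph with at least $2^{\ell-1}$
edges and maximum degree at most 2. It has a matching of size at least
$2^\ell/6$. The labels differ on each edge of the matching independently with
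probability $1/2$. As $2^\ell\ge L^2$, Chernoff's bound and a union bound show
that w.o.p.\ all such $p,q$ have signatures at distance at least
$2^\ell/16>4s$. Each state of $Z_\ell$ is then within distance $2s$ of at most
one state outside $Z_\ell$. So at most $2|Z_\ell|$ states are not isolated.
\end{proof}

\begin{lemma}\label{lem:reach}
W.o.p.\ the following holds for every state $p$ from which at least $L^2$
states are accessible. All but at most $L^2$ of the states accessible from
$q_0$ lie in $\Gamma_{2L^2}(p)$.
\end{lemma}

\begin{proof}
By a union bound we may fix $p$. Run a breadth-first search from $p$, taking
the targets of the transitions from an independent uniform sequence. For
$i\le1.5n$, the expected number of distinct values among its first $i$ terms is
at least $n(1-\mathrm e^{-i/n})\ge0.517i$. By the bounded differences
inequality, w.o.p.\ there are at least $0.51i$ distinct values for every $i$
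with $L^2\le i\le1.5n$. Hence $|\Gamma_{h+1}(p)|\ge1.02|\Gamma_h(p)|$ whenever
$L^2\le|\Gamma_h(p)|\le0.75n$.

If $L^2$ states are accessible from $p$, then $|\Gamma_{L^2}(p)|\ge L^2$. So
the search passes $0.75n$ states by depth $L^2+O(L)$. From then on each
transition finds a new state with conditional probability at most $1/4$, and
the expected size of a layer is at most half that of the previous one. W.o.p.\
the search therefore ends before depth $2L^2$.

If $q_0$ has not been found, resume the search from it. To find $L^2$ further
states, at least $L^2$ of the next $2L^2$ transitions must find new states. By
Chernoff's bound this has probability $\mathrm e^{-\Omega(L^2)}$.
\end{proof}

The last property lets us steer many states at once to prescribed targets. We
reveal the letter $a$ first and then use the randomness of $b$, an idea from
Nicaud's work on synchronisation \cite{Nicaud}.

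We also use Talagrand's inequality \cite{Talagrand} in the following form. Let
$\mathcal A,\mathcal B$ be events in a product probability space. Suppose each
point of $\mathcal B$ has a set of $N$ coordinates on which it differs in at
least $m$ places from every point of $\mathcal A$. Then the convex distance
from $\mathcal B$ to $\mathcal A$ is at least $m/\sqrt N$, and
\begin{equation}\label{eq:tal}
\Pr(\mathcal A)\Pr(\mathcal B)\le\exp(-m^2/(4N)).
\end{equation}

\begin{lemma}\label{lem:steer}
W.o.p.\ there is a set $H$ of at least $n/L^{O(1)}$ states with the following
property. For every $d$-free set $P$ with $1\le|P|\le2r$ and every map
$\psi:P\to H$, some string $z$ \emph{realises} $\psi$, that is, $pz=\psi(p)$
for all $p\in P$.
\end{lemma}

\begin{proof}
Define the small numbers
\[
m=2^{d-1},\quad\Lambda=2rL,\quad\Delta=L^{10},\quad
t=3(2rm)^2\Lambda^2\Delta,\quad j=t^3 .
\]

\emph{The targets.} Fix a state $q$ and $i\le j$. By Cayley's formula, the
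probability that $q$ is on no $a$-cycle and that exactly $i$ states, including
$q$, reach it by powers of $a$ is
\[
\binom{n-1}{i-1}i^{i-2}\frac{(n-i)^{n-i+1}}{n^n}
=\big(1+O(i^2/n)\big)\frac{\mathrm e^{-i}i^{i-1}}{i!}.
\]
In this event $q$ is not in the image of $a^j$. The numbers
$\mathrm e^{-i}i^{i-1}/i!$ form the Borel distribution: they sum to 1 over
$i\ge1$ and are $O(i^{-3/2})$. So the image of $a^j$ has expected size
$O(n/\sqrt j+j^2)=o(n/t)$. Changing one $a$-transition changes this size by at
most $j$. By the bounded differences inequality, it is w.o.p.\ at most
$n/(2t)$.

Let $H$ be the set of states with at least $t$ preimages under $a^j$. At least
$n/2$ states are mapped into $H$ by $a^j$. Lemma~\ref{lem:fibres} then gives
$|H|\ge n/(2j^5)$ w.o.p. Also w.o.p., each state has at most $\Delta$ preimages
under $a$ (Lemma~\ref{lem:fibres}), and $a$ has at most $L^2$ fixed points
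(their number is binomial with mean 1). Fix $a$-transitions with these
properties. For each $q\in H$ fix a set $T_q$ of exactly $t$ preimages under
$a^j$.

\emph{Plans.} Fix $P$ and $\psi$, and put $g=|P|$. Reveal the $b$-transitions
on $O=\{px:p\in P,\ |x|\le d-2\}$, a set of at most $gm$ states. This
determines the states $px$ and $pxa$ for $p\in P$ and $x\in\Sigma^{d-1}$. If
$P$ is $d$-free, these $2gm$ states are distinct and outside $O$. Condition on
any outcome in which they are. The other $b$-transitions remain independent and
uniform.

A \emph{plan} assigns to each of the $m$ strings $x\in\Sigma^{d-1}$ a string
$z_x$ made of $\Lambda$ blocks, each block being $b$ or $ab$. For each $p\in P$,
a \emph{token} starts at $px$ and reads $z_x$. Let $\xi_0,\dots,\xi_\Lambda$ be
its states at the block boundaries. Its target is $T_{\psi(p)}$. The plan is
\emph{clean} if the states $\xi_i$ and $\xi_ia$, for $0\le i<\Lambda$ and all
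$gm$ tokens, are distinct and outside $O$. It \emph{succeeds} if it is clean
and every token ends in its target. In that case each string $xz_xa^j$ realises
$\psi$. Let $X$ count the successful plans, and put
$\theta=2^\Lambda(t/n)^g$. Note that $\theta\ge t\ge m$.

\emph{First moment.} For a given plan, reveal $\xi_1,\dots,\xi_{\Lambda-1}$ for
each token in turn. While the plan is clean so far, each new state is uniform.
Only a small number of its values spoil cleanliness, by our bounds on the
preimages and fixed points of $a$. So the plan is clean with probability
$1-o(1)$. The final states are then independent and uniform, which gives
$\E X=(1-o(1))\theta^m$.

\emph{Second moment.} Condition on the transitions used by a successful plan
$(z_x)$, and consider another plan $(z'_x)$. Follow, one after another, its
tokens with $z'_x\ne z_x$.

If the second plan is clean, each of these tokens uses a $b$-transition that
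has not yet been revealed. Indeed, at the first block where $z_x$ and $z'_x$
differ, it reads $b$ at the member of $\{\xi_i,\xi_ia\}$ where the first plan
did not. This state is outside $O$, and the cleanliness of the two plans shows
that $b$ is read there at no other time.

Given the past, consider the probability that a token uses a new transition and
ends in its target. We split according to the block containing its last new
transition. The final block contributes at most $t/n$. For an earlier block,
the new transition must lead to a state from which the next block uses a
revealed $b$-transition. At most $3gm\Lambda$ of these are ever revealed, so at
most $3gm\Lambda\Delta$ states qualify. The probability is therefore at most
\[
\frac{t+3gm\Lambda^2\Delta}{n}\le\Big(1+\frac1{gm}\Big)\frac tn .
\]
At most $\binom mi2^{\Lambda i}$ plans differ from the first plan for exactly
$i$ strings $x$. So the conditional expectation of $X$ is at most
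\[
\Big(1+\theta\big(1+\tfrac1{gm}\big)^g\Big)^m
\le\theta^m\big(1+\tfrac1{gm}\big)^{gm}\big(1+\tfrac1\theta\big)^m
\le\mathrm e^2\theta^m .
\]
Thus $\Pr(X>0)\ge(\E X)^2/\E(X^2)\ge(1-o(1))\mathrm e^{-2}\ge1/8$.

\emph{Amplification.} Let $\mathcal A$ be the event that no string realises
$\psi$. A successful plan supplies $m$ disjoint sets, each consisting of
$g\Lambda$ $b$-transitions outside $O$, and each sufficient to realise $\psi$.
Every outcome in $\mathcal A$ must differ from it somewhere in each set. By
Eq.~\ref{eq:tal},
\[
\Pr(\mathcal A)\le8\exp(-m/(4g\Lambda))=\exp(-\Omega(L^3)).
\]
There are only $\exp(O(L^2))$ pairs $(P,\psi)$, so a union bound finishes the
proof.
\end{proof}

\section{Teaching sets for typical FSMs: one example per state}

Put $h=\ell+1+2d$. Fix an FSM that satisfies the conclusions of
Section~\ref{sec:random}, with $\lambda\in\{L^2,2L^2\}$ in
Lemma~\ref{lem:fibres} and depths $2d$, $\ell$ and $h$ in
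Lemma~\ref{lem:local}. Suppose that its accessible part $A$ is minimal, with
state set $Q$ of size $k\ge n/2$. We construct a teaching set
$S_1\cup S_2\cup S_3$ for $A$. All examples are labelled by $A$.

The set $S_1$ has only $O(\log k)$ examples, yet it forces any competing
machine to copy almost all the transitions of $A$. The set $S_2$ teaches the
labels, and $S_3$ deals with a small number of exceptional states.

Some state of $Q$ is $d$-free, so Lemma~\ref{lem:steer} gives $H\subseteq Q$.
By Lemma~\ref{lem:local} and (\ref{eq:back}), we can greedily choose a $d$-free
set $H_0\subseteq H$ of at least $n/L^{O(1)}$ states. Fix $R\subseteq H_0$ with
$|R|=r$, and a state $\rho\in R$. A string $x$ \emph{permutes} $R$ if $Rx=R$. By
Lemma~\ref{lem:steer}, every permutation of $R$ is induced by a string.

To construct $S_1$ we use a result from Babai's work on graph isomorphism.

\medskip\noindent
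\textbf{Unaffected Stabilizer Theorem} \cite[Theorem~1.3.1(a)]{Babai}.
\emph{Let $G$ be a finite permutation group whose orbits have size at most
$k$. Let $\varphi:G\to\Sym(m)$ be a homomorphism whose image contains
$\Alt(m)$, where $m>\max\{8,2+\log k\}$. Call a point unaffected if the image
of its stabiliser contains $\Alt(m)$. Then the image of the subgroup fixing all
unaffected points also contains $\Alt(m)$.}
\medskip

The number of orbits is unrestricted, so we can apply the theorem to all
competing machines at once. We obtain a group from them through an idempotent
of minimum rank. This is a standard device in finite semigroup theory; see
\cite{Nicol} for a related use in separating words.

\begin{lemma}\label{lem:group}
There are a string $u$ with $q_0u=\rho$ and a set $S_1$ of at most $2r$
examples with the following property. Let $B$ be an FSM with at most $k$ states
that is consistent with $S_1$, and let $\beta$ be the state it reaches on $u$.
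If $x$ and $x'$ permute $R$ and $\beta x=\beta x'$, then $\rho x=\rho x'$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the disjoint union of the state sets of all transition
tables on $k$ states. Strings act on $\mathcal U$. We regard $A$ and $B$ as
parts of $\mathcal U$, after padding $B$ with inaccessible states.

Among the strings that permute $R$, choose $e$ with $|\mathcal Ue|$ minimum.
Replace it by a power that is idempotent on $\mathcal U$. Then $e$ fixes
$\mathcal Ue$ pointwise, and $R\subseteq\mathcal Ue$. If $x$ permutes $R$, then
$exe$ maps $\mathcal Ue$ onto itself, by minimality. These permutations of
$\mathcal Ue$ form a group $G$, whose orbits have size at most $k$. Restriction
to $R$ gives a surjection $\varphi:G\to\Sym(R)$. Let $u$ be a string leading to
$\rho$ in $A$, followed by $e$. Then $\beta\in\mathcal Ue$ for every $B$.

For each $\rho'\in R\setminus\{\rho\}$, apply Babai's theorem to the stabiliser
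$G_{\rho'}$ and its surjection onto $\Sym(R\setminus\{\rho'\})$. This is allowed
because $r-1=L+9$. We obtain $g\in G_{\rho'}$ that moves $\rho$ and fixes every
unaffected point. Let the string $y$ represent $g$, and let $z$ separate $\rho$
from $\rho y$. Put $uz$ and $uyz$ into $S_1$. Their labels are opposite.

Now let $B$ be consistent with $S_1$, and put $J=\varphi(G_\beta)$. Write
$\Stab(\rho')$ for the stabiliser of $\rho'$ in $\Sym(R)$. Each $g$ chosen
above moves $\beta$, so $\beta$ is affected in each application of the theorem.
Consequently,
\begin{equation}\label{eq:nostab}
\Stab(\rho')\not\subseteq J\qquad\text{for every }\rho'\in R\setminus\{\rho\}.
\end{equation}

On the other hand, $J$ must contain some point stabiliser. Take a prime $\pi$
with $\sqrt n<\pi\le2\sqrt n$, and identify $R$ with $r$ distinct residues
modulo $\pi$. Choose distinct states $p_{i,j}\in H_0$ for $i\in R$ and
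$j\in\mathbb Z_\pi$. For each affine function $f$ on $\mathbb Z_\pi$, let the
string $x_f$ realise $i\mapsto p_{i,f(i)}$. As $\pi^2>k$, there are $f\ne f'$
with $\beta x_f=\beta x_{f'}$. Two affine functions agree at most once, so we
can choose $\rho'\in R$ such that $f$ and $f'$ differ everywhere on
$R\setminus\{\rho'\}$.

For any $\tau\in\Stab(\rho')$, the assignment
\[
p_{i,f(i)}\mapsto i\tau,\qquad p_{i,f'(i)}\mapsto i\qquad(i\in R)
\]
is a well-defined map on a $d$-free set of at most $2r$ states. Let $z$ realise
it. The elements $g,g'\in G$ given by $ex_fze$ and $ex_{f'}ze$ satisfy
$\beta g=\beta g'$, $\varphi(g)=\tau$ and $\varphi(g')=1$. Hence
$\tau=\varphi(gg'^{-1})\in J$.

So $\Stab(\rho')\subseteq J$. By Eq.~\ref{eq:nostab}, $\rho'=\rho$ and
$J\ne\Sym(R)$. Point stabilisers are maximal subgroups of $\Sym(R)$, and
therefore $J=\Stab(\rho)$.

Finally, let $x,x'$ be as in the statement, and let $g,g'$ be given by $exe$
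and $ex'e$. Then $gg'^{-1}$ fixes $\beta$, so it fixes $\rho$. This means that
$\rho x=\rho x'$.
\end{proof}

From here on, $B$ and $\beta$ are as in Lemma~\ref{lem:group}. None of the
examples we choose will depend on $B$. We first extend the lemma to strings
that do not return to $R$. Call $x$ \emph{tidy} if $Rx$ is a $2d$-free set of
$r$ states outside $Z_{2d}$. Call two tidy strings $x,x'$ \emph{apart} if
$|Rx\gamma\setminus Rx'\gamma|\ge2$ for all $\gamma\in\Sigma^d$. This relation
is symmetric, since both sets have $r$ elements.

\begin{lemma}\label{lem:tidy}
If $x,x'$ are tidy and apart, and $\beta x=\beta x'$, then $\rho x=\rho x'$.
\end{lemma}

\begin{proof}
Suppose $\rho x\ne\rho x'$. We apply Lemma~\ref{lem:local} with depth $2d$ and
$i=d$. Discard the at most $2^{d-1}$ strings $\gamma\in\Sigma^d$ that merge
$\rho x$ and $\rho x'$. For each pair of distinct states $p\in Rx$ and
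$q\in Rx'$, also discard the string in part (ii), if there is one. Since
$r^2<2^{d-1}$, some $\gamma$ remains. For this $\gamma$, the set
$P=Rx\gamma\cup Rx'\gamma$ is $d$-free and $\rho x\gamma\ne\rho x'\gamma$.

Choose a bijection $\psi:Rx\gamma\to R$, and extend it to $P$ so that it is
also bijective on $Rx'\gamma$. We can arrange that
$\psi(\rho x\gamma)\ne\psi(\rho x'\gamma)$. This is automatic if
$\rho x'\gamma\in Rx\gamma$. Otherwise at least two values are available for
$\psi(\rho x'\gamma)$, because $x$ and $x'$ are apart. If $z$ realises $\psi$,
the strings $x\gamma z$ and $x'\gamma z$ contradict Lemma~\ref{lem:group}.
\end{proof}

We next find suitable strings leading to almost all states. Let
$Q_1=\Gamma_{2L^2}(\rho)\setminus Z_{2d}$. Since $\rho$ is $d$-free,
Lemma~\ref{lem:reach} applies to it and gives $|Q\setminus Q_1|\le s$. Call
$q\in Q$ \emph{good} if it is $h$-free and $\Gamma_{\ell+1}(q)\subseteq Q_1$. By
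Lemma~\ref{lem:local} and (\ref{eq:back}), all but a small number of states of
$Q$ are good.

\begin{lemma}\label{lem:access}
There are strings $x_q$ with $\rho x_q=q$, for $q\in Q_1$, that do not depend on
$B$ and have the following property. For any $x,x'$ in
\[
\mathcal X=\{x_q:q\in Q_1\}\cup\{x_q\alpha:q\text{ good},\ |\alpha|\le\ell+1\},
\]
the equality $\beta x=\beta x'$ implies $\rho x=\rho x'$.
\end{lemma}

\begin{proof}
Call two states \emph{close} if their sets $\Gamma_h$ intersect. By
(\ref{eq:back}), each state is close to a small number of states. Treat the
states $q\in Q_1$ in turn. Write $q=\rho y_q$ with $|y_q|\le2L^2$. By
Lemma~\ref{lem:fibres}, the set $Hy_q\subseteq Q$ has at least $n/L^{O(1)}$
elements.

Choose $r-1$ \emph{companions} of $q$ successively. Each is uniform among the
good states of $Hy_q$ that are close neither to $q$ nor to an earlier companion
of $q$. There are always at least $n/L^{O(1)}$ candidates. Let $U_q$ consist of
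$q$ and its companions. For a state $p$ treated earlier, the probability that
two companions of $q$ are close to members of $U_p$ is at most $L^{O(1)}/n^2$.
So we can fix a choice for which this happens for no earlier $p$.

By Lemma~\ref{lem:steer}, some string $z$ fixes $\rho$ and takes the other
states of $R$ to preimages in $H$, under $y_q$, of the $r-1$ companions. Put
$x_q=zy_q$. Then $\rho x_q=q$ and $Rx_q=U_q$.

Each $x_q$ is tidy. If $q$ is good, then $U_q$ is $h$-free and consists of good
states, so $x_q\alpha$ is tidy for $|\alpha|\le\ell+1$. By
Lemma~\ref{lem:tidy}, it remains to show that two members $x_q\alpha$ and
$x_p\alpha'$ of $\mathcal X$ with $(q,\alpha)\ne(p,\alpha')$ are apart. Let
$\gamma\in\Sigma^d$. If $p=q$, then $q$ is good, and $U_q\alpha\gamma$ and
$U_q\alpha'\gamma$ are disjoint by $h$-freeness. Otherwise assume that $p$ was
treated first. At least $r-2$ companions of $q$ are close to no member of
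$U_p$. They give $r-2$ distinct elements of
$U_q\alpha\gamma\setminus U_p\alpha'\gamma$.
\end{proof}

We can now complete the teaching set. Let $E\subseteq Q$ consist of $q_0$, the
states that are not good, and the states $q$ for which one of $q,qa,qb$ is not
isolated. Let $W$ consist of $\varepsilon$, all of $\Sigma^\ell$, and one
separating string for each pair of non-isolated states of $Q$. Both sets are
small, by Lemma~\ref{lem:labels} and (\ref{eq:back}). For $q\in E$ choose $u_q$
with $q_0u_q=q$, taking $u_{q_0}=\varepsilon$. Define
\[
S_2=\{ux_q:q\in Q_1\},\qquad
S_3=\{u_q\sigma z:q\in E,\ \sigma\in\{\varepsilon,a,b\},\ z\in W\}.
\]
The total number of examples is at most
\begin{equation}\label{eq:size}
2r+k+3|E||W|=k+L^{O(1)}.
\end{equation}

\begin{proposition}\label{prop:unique}
Every FSM $B$ with at most $k$ states that is consistent with
$S_1\cup S_2\cup S_3$ is isomorphic to $A$.
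\end{proposition}

\begin{proof}
Put $\beta_q=\beta x_q$ for $q\in Q_1$. These states are distinct by
Lemma~\ref{lem:access}, so $B$ has at most $s$ other states. By $S_2$, the label
of $\beta_q$ is $F(q)$.

Let $q$ be good and $\sigma\in\{\varepsilon,a,b\}$. The states $q\sigma\alpha$,
for $\alpha\in\Sigma^\ell$, are distinct. By Lemma~\ref{lem:access}, so are the
states $\beta_q\sigma\alpha$. All but at most $s$ of the latter are therefore
of the form $\beta_p$. When $\beta_q\sigma\alpha=\beta_p$, the same lemma gives
$p=q\sigma\alpha$, so the label is $F(q\sigma\alpha)$. Thus the signatures of
$\beta_q\sigma$ in $B$ and of $q\sigma$ in $A$ differ in at most $s$ places.

Say that a state of $B$ \emph{imitates} $q\in Q$ if their signatures differ in
at most $s$ places and, in case $q$ is not isolated, they also accept the same
strings of $W$. A state imitates at most one $q$. Indeed, if it imitated two,
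their signatures would be within distance $2s$. Neither would be isolated, so
they would agree on $W$, contrary to the choice of $W$.

Define $\eta(q)=\beta_q$ for $q\notin E$. For $q\in E$, let $\eta(q)$ be the
state that $B$ reaches on $u_q$. Then $\eta(q)\sigma$ imitates $q\sigma$ for
all $q\in Q$ and $\sigma\in\{\varepsilon,a,b\}$. For $q\in E$ this follows from
$S_3$. For $q\notin E$ it follows from the bound on signatures, since $q$ is
good and $q\sigma$ is isolated.

Taking $\sigma=\varepsilon$ shows that $\eta$ is injective, so it is a
bijection onto the states of $B$. If $\eta(q)\sigma=\eta(p)$, this state
imitates both $q\sigma$ and $p$, so $p=q\sigma$. Hence $\eta$ preserves
transitions. It preserves labels by $S_2$ and $S_3$, and it preserves the
initial state because $u_{q_0}=\varepsilon$.
\end{proof}

To pass to a uniform language in $C_k$ we use two known facts. Let
$\nu\approx0.797$ be the positive root of $1-\nu=\mathrm e^{-2\nu}$. Carayol and
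Nicaud \cite{CN} show that the accessible part of a uniform FSM on
$n=\lceil k/\nu\rceil$ states has exactly $k$ states with probability
$\Theta(k^{-1/2})$. It is then uniform, up to isomorphism, among the accessible
FSMs of that size. Bassino, David and Sportiello \cite{BDS} show that the
proportion of these FSMs that are minimal tends to a positive constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a uniform FSM on $n=\lceil k/\nu\rceil$ states, so that $n/2\le k\le n$.
Condition on its accessible part being minimal with $k$ states. This event has
probability $\Theta(k^{-1/2})$, and under it the language is uniform in $C_k$.
So the properties of Section~\ref{sec:random} still fail with conditional
probability only $k^{-\omega(1)}$. When they hold,
Proposition~\ref{prop:unique} and Eq.~\ref{eq:size} give
$\BTD_w(c)\le k+(\log k)^\kappa$ for an absolute constant $\kappa$.

Lemma~\ref{lem:basic} supplies the lower bound. It also shows that the
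remaining languages contribute at most $3k^2\cdot k^{-\omega(1)}=o(1)$ to
$D_k$.
\end{proof}

\section{Discussion}

The trade-off identified in \cite{HT}, between few examples and a
representative sample, now has an asymptotically exact form for regular
languages. The teacher pays for the expected number of states. The entropy of
the sampling bias can be larger by a logarithmic factor, and it can be infinite
while the cost stays finite.

A typical language takes order $k\log k$ bits to describe, but our teaching
sets contain only about $k$ labels. The remaining information lies in the
choice of strings. This needs no coding agreement between teacher and learner.
Any learner that returns a smallest consistent FSM succeeds, and it still
succeeds if more correct examples are added. An optimal teacher is also
computable, because a string matters only through the state it reaches in the
product of all FSMs with $k$ states.

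Our bounds count examples and do not control their length. The strings in
Lemma~\ref{lem:group} may be extremely long, so we claim nothing about
efficiency or about the teaching size of \cite{THF}. It would be interesting to
know whether $(1+o(1))k$ strings of polynomial length suffice. We have also not
tried to optimise $\kappa$, and we leave open whether $D_k-k$ is bounded.

\end{document}
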